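# Fenchel representability of intersections of subdifferentials characterizes separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez-Legaz and Svaiter proved that, in finite dimensions, the monotone operators representable by l.s.c. convex functions are the intersections of maximal monotone operators. We determine how far this theorem extends when subdifferentials take the place of maximal monotone operators and the representing function must have the form $f(x)+g(x^*)$, with $f$ convex l.s.c. and $g$ convex weak$^*$ l.s.c. It then holds in a real Banach space if and only if the space is separable. The main result is a lower bound. In every real Banach space, and for every regular uncountable cardinal $\kappa$ not exceeding its density character, we construct an intersection of $\kappa$ subdifferentials which is not an intersection of fewer than $\kappa$ operators representable in this form. The construction needs no biorthogonal system and no axiom beyond ZFC.

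Key words: monotone operators, subdifferentials, convex representations, nonseparable Banach spaces.

Mathematics Subject Classification (2020): 47H05, 46B26, 49J52.

## 1 Introduction and Motivation

Throughout, $X\neq\{0\}$ is a real Banach space and $\pi(x,x^*):=\langle x,x^*\rangle$ is the duality product on $X\times X^*$. For $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ with $h\ge\pi$, write

$$L(h):=\{(x,x^*)\mid h(x,x^*)=\langle x,x^*\rangle\}.$$

A set is *representable* if it equals $L(h)$ for some convex, lower semicontinuous (l.s.c.) $h\ge\pi$. The model is the subdifferential of a proper l.s.c. convex function $f$, which is represented by

$$(f\oplus g)(x,x^*):=f(x)+g(x^*) \tag{1}$$

with $g=f^*$. Fitzpatrick [9] showed that all maximal monotone operators are representable, if one gives up the form (1).

Martínez-Legaz and Svaiter [11] studied representability without maximality. They showed that every monotone set has a smallest representable extension, and that in finite dimensions the representable sets are exactly the intersections of maximal monotone sets [11, Corollary 10, Theorem 31, Corollary 32]. The second result can fail in infinite dimensions; see Voisei and Zălinescu [15, Proposition 9, Example 19]. By a theorem of Bueno, Martínez-Legaz and Svaiter [5], it survives in reflexive spaces for sets whose convex hull is not monotone.

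One may ask whether these results can be improved so as to retain the form (1) for cyclically monotone operators. A *maximal* monotone operator has a representation of this form exactly when it is a subdifferential, a result credited to Burachik and Svaiter in [1, Section 1]. Bartz and Reich [2] studied such representations in abstract convexity. Buliga, de Saxcé and Vallée [6] described the intersection of two subdifferentials by the maximum of two functions of the form (1).

We settle this question. Call a set *Fenchel representable* if it is $L(f\oplus g)$ with $f$ convex l.s.c. and $g$ convex weak$^*$ l.s.c. In every Banach space such a set is an intersection of subdifferentials (Theorem 8). The converse holds if and only if $X$ is separable, and so does the existence of smallest Fenchel representable extensions of cyclically monotone sets (Theorem 20). Our main result is the lower bound behind this characterization, Theorem 18 (Section 5). For every regular uncountable $\kappa\le\operatorname{dens}X$, it gives an intersection of $\kappa$ subdifferentials which is not an intersection of fewer than $\kappa$ sets $L(f\oplus g)$ with $f\oplus g\ge\pi$, even if $f$ and $g$ are otherwise arbitrary.

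The difficulty is to do this in *every* nonseparable space. Uncountable configurations with prescribed duality products are usually built from biorthogonal systems. However, the existence of an uncountable biorthogonal system in every nonseparable Banach space is independent of ZFC [13, 14]. A general space only offers triangular systems, in which half of the products are out of our control. We handle these products by a dichotomy (Lemma 14). Either they cannot be reduced by passing to subfamilies, and then they themselves supply the inequalities we need, or enough of them can be made small for an explicit construction.

Our counting argument goes back to Debreu's observation that the lexicographic order has no real-valued representation [7]. An obstruction of that kind was recently used by De Pascale and Pegon [8, Proposition 2.13] for a different question, the existence of quasi-convex potentials, in a nonseparable Hilbert space.

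## 2 Basic Definitions and Results

Operators are identified with their graphs, and intersections are taken over nonempty families. The least cardinality of a dense subset of $X$ is $\operatorname{dens}X$. We write $\operatorname{ed}(f)$ for the effective domain of $f$ and $\delta_C$ for the indicator function of $C$.

A *subdifferential* is a set $\partial k=L(k\oplus k^*)$, where $k$ is a proper l.s.c. convex function on $X$. By Rockafellar's theorem [12], the subdifferentials are the maximal cyclically monotone sets, and every cyclically monotone set is contained in one.

**Definition 1** *A* contact set *is a set $L(f\oplus g)$, where $f:X\to\mathbb R\cup\{+\infty\}$ and $g:X^*\to\mathbb R\cup\{+\infty\}$ satisfy $f\oplus g\ge\pi$. It is* Fenchel representable *if $f$ can be taken convex and l.s.c., and $g$ convex and weak$^*$ l.s.c.*

Subdifferentials are Fenchel representable, and so is the empty set. Both the subdifferentials and the Fenchel representable sets are preserved by translations. Indeed, replacing $f$ and $g$ by

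$$x\mapsto f(x+x_0)-\langle x+x_0,x_0^*\rangle,\qquad x^*\mapsto g(x^*+x_0^*)-\langle x_0,x^*\rangle$$

translates $\partial f$ and $L(f\oplus g)$ by $-(x_0,x_0^*)$.

We shall use two classical approximation theorems, valid in any real Banach space $Y$.

**Theorem 2 (Brøndsted–Rockafellar [4])** *Let $k$ be proper, l.s.c. and convex on $Y$, and let $\theta>0$. If $k(z)+k^*(z^*)\le\langle z,z^*\rangle+\theta^2$, then some $(x,x^*)\in\partial k$ satisfies $\|x-z\|\le\theta$ and $\|x^*-z^*\|\le\theta$.*

**Theorem 3 (Bishop–Phelps–Bollobás [3])** *For every $\eta>0$ there is $\tau>0$ with the following property. If $z\in Y$ and $z^*\in Y^*$ have norm one and $\langle z,z^*\rangle\ge1-\tau$, then there are $x,x^*$ with*

$$\|x\|=\|x^*\|=\langle x,x^*\rangle=1,\qquad \|x-z\|\le\eta,\qquad\|x^*-z^*\|\le\eta.$$

*In particular, the norm attaining functionals are dense in $Y^*$.*

The next lemma is a form of Rockafellar's construction of convex potentials. Let $B=\{(\xi_a,\xi_a^*)\mid a\in I\}$ be a nonempty subset of $X\times X^*$ on which $\pi$ vanishes, and put

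$$D(a,b):=-\langle\xi_a,\xi_b^*\rangle. \tag{2}$$

A function $w:I\to\mathbb R$ is a *potential* if

$$w(b)-w(a)\le D(a,b),\qquad\forall a,b\in I. \tag{3}$$

**Lemma 4** *With this notation:*

1. *If a contact set $L(f\oplus g)$ contains $B$, then $w(a):=f(\xi_a)$ is a potential, and*
$$(\xi_a,\xi_b^*)\in L(f\oplus g)\iff w(b)-w(a)=D(a,b).$$
2. *For every potential $w$ there is a proper l.s.c. convex function $k$ with $B\subset\partial k$ and $k(\xi_a)=w(a)$ for all $a\in I$.*

**Proof.** In item 1, $w$ is finite and $g(\xi_b^*)=-w(b)$. Hence

$$(f\oplus g-\pi)(\xi_a,\xi_b^*)=w(a)-w(b)+D(a,b),$$

which gives both assertions. For item 2, let $k(x):=\sup_{b\in I}\big(\langle x,\xi_b^*\rangle+w(b)\big)$. By (3), at $x=\xi_a$ the supremum is attained for $b=a$. So $k(\xi_a)=w(a)$ and $\xi_a^*\in\partial k(\xi_a)$. ■

## 3 Fenchel Representable Operators

Fenchel representability is a stronger requirement than representability, even for finite cyclically monotone sets.

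**Example 5** Let $x_j$, $j\in\mathbb Z/3\mathbb Z$, be the vertices of an equilateral triangle inscribed in the unit circle of $\mathbb R^2$. Put $x_j^*:=x_j+x_{j+1}$ and $A:=\{(x_j,x_j^*)\}_j$. Then

$$\langle x_j,x_j^*\rangle=\langle x_{j+1},x_j^*\rangle=\tfrac12,\qquad\langle x_{j+2},x_j^*\rangle=-1,$$

so $A$ lies in the normal cone operator of the triangle. The function equal to $1/2$ on $\operatorname{conv}A$ and to $+\infty$ elsewhere represents $A$, because at the convex combination with weights $\lambda_j$ it exceeds $\pi$ by $\frac32\sum_{i<j}\lambda_i\lambda_j$. On the other hand, if a contact set $L(f\oplus g)$ contains $A$, then $f(x_{j+1})\ge f(x_j)$ for all $j$. These three values are therefore equal, and $L(f\oplus g)$ also contains the points $(x_{j+1},x_j^*)$.

In [11], intersections are represented by suprema of representing functions. Suprema do not preserve the form (1), but averages do. Averaging is the usual device for obtaining strictly complementary solutions in linear programming [10].

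**Proposition 6** *A countable intersection of Fenchel representable sets is Fenchel representable.*

**Proof.** Let $A=\bigcap_{j\ge1}L(f_j\oplus g_j)$. We may assume that $A\ne\emptyset$ and, after a translation, that $(0,0)\in A$. Adding opposite constants to $f_j$ and $g_j$, we arrange that $f_j(0)=g_j(0)=0$. Then $f_j\oplus g_j\ge\pi$ gives $f_j\ge0$ and $g_j\ge0$. Hence $f:=\sum_j2^{-j}f_j$ is convex and l.s.c., and $g:=\sum_j2^{-j}g_j$ is convex and weak$^*$ l.s.c. Since

$$f\oplus g-\pi=\sum_{j\ge1}2^{-j}(f_j\oplus g_j-\pi)$$

is a series of nonnegative terms, $A=L(f\oplus g)$. ■

**Proposition 7** *Every family of Fenchel representable sets has a subfamily of cardinality at most $\operatorname{dens}X$ with the same intersection.*

**Proof.** Give $Z_n:=\{(x,x^*)\mid\|x^*\|\le n\}$ the product of the norm and weak$^*$ topologies. On bounded sets, the weak$^*$ topology is that of pointwise convergence on any dense subset of $X$. So $Z_n$ has a base of cardinality at most $\operatorname{dens}X$. As $\pi$ is continuous on $Z_n$, every Fenchel representable set meets $Z_n$ in a closed set.

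For each $n\ge1$ and each basic open subset of $Z_n$ which misses some member of the family, select one such member. A point outside some member of the family is then outside a selected member. ■

The next proof starts from the perturbation idea of [11, Proposition 26]. The form (1) allows us to dispense with the finite dimensional separation argument of [11, Lemma 27].

**Theorem 8** *Every Fenchel representable set is an intersection of subdifferentials.*

**Proof.** The empty set is the intersection of the subdifferentials of two distinct continuous linear functionals. So let $A=L(f\oplus g)$ be nonempty and Fenchel representable. By translation, it suffices to assume that $(0,0)\notin A$ and to find a subdifferential which contains $A$ but not $(0,0)$.

Define $f_0(x):=\sup_{x^*}\big(\langle x,x^*\rangle-g(x^*)\big)$. Then $f_0\le f$. Since $g$ is proper, convex and weak$^*$ l.s.c., $f_0^*=g$. If $k$ is l.s.c. and convex with $f_0\le k\le f$, then $\pi\le k\oplus k^*\le f\oplus g$, so $A\subset\partial k$. Suppose, for a contradiction, that every such $k$ attains its minimum at $0$.

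Taking $k=f$ and $k=f_0$, we get $f(0)=\min f$ and $f_0(0)=-g(0)$, both finite. As $(0,0)\notin A$, we have $f_0(0)<f(0)$. We claim that

$$\langle x,x^*\rangle\ge0,\qquad\forall x\in\operatorname{ed}(f),\ x^*\in\operatorname{ed}(f^*). \tag{4}$$

For small $s\in(0,1)$, the affine function

$$m:=(1-s)f(0)+s\big(\langle\cdot,x^*\rangle-f^*(x^*)\big)$$

satisfies $m\le f$ and $m(0)>f_0(0)$. Thus $k:=\max\{f_0,m\}$ has minimum $k(0)=m(0)$. For small $r>0$,

$$f_0(rx)\le(1-r)f_0(0)+rf(x)<m(0).$$

Hence $m(rx)\ge m(0)$, which proves (4).

Take $(a,a^*)\in A$, so that $a\in\operatorname{ed}(f)$ and $a^*\in\operatorname{ed}(f^*)$. By (4),

$$f(-a)=\sup_{x^*\in\operatorname{ed}(f^*)}\big(-\langle a,x^*\rangle-f^*(x^*)\big)\le f(0).$$

So (4) applies to $(-a,a^*)$ and gives $\langle a,a^*\rangle\le0$. This contradicts

$$\langle a,a^*\rangle=f(a)+g(a^*)\ge f(0)-f_0(0)>0.\qquad\blacksquare$$

**Remark 9** Weak$^*$ lower semicontinuity is needed here. If $C\subset X^*$ is convex and norm closed but not weak$^*$ closed, then $L(\delta_{\{0\}}\oplus\delta_C)=\{0\}\times C$ is not an intersection of subdifferentials, since these have weak$^*$ closed values. Compare [15, Remark 1].

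Theorem 8 immediately gives the counterpart of [11, Theorem 31] in every Banach space.

**Corollary 10** *Let $A$ be cyclically monotone. The intersection of its Fenchel representable extensions equals the intersection of the subdifferentials containing it.*

It remains to decide whether this intersection is itself Fenchel representable.

## 4 Norming Pairs along a Chain of Subspaces

In this section $Y$ is a real Banach space. For closed subspaces $E\subset F$ of $Y$, define

$$P(E,F):=\big\{(x,x^*)\in F\times Y^*\ \big|\ \|x\|=\|x^*\|=\langle x,x^*\rangle=1,\ \ \|x^*|_E\|<1/2\big\}.$$

This set is invariant under $(x,x^*)\mapsto(-x,-x^*)$. It grows when $E$ decreases or $F$ increases.

**Lemma 11** *Let $\dim F/E\ge2$ and $0<\eta<1/2$. There are $(u,u^*),(v,v^*)\in P(E,F)$ such that $\|u^*|_E\|$, $\|v^*|_E\|$, $|\langle u,v^*\rangle|$ and $|\langle v,u^*\rangle|$ are all at most $\eta$.*

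**Proof.** We may assume that $\dim F/E=2$. Let $\tau$ correspond to $\eta/2$ in Theorem 3. An Auerbach basis of $F/E$ yields norm one functionals $\psi_1,\psi_2\in F^*$ vanishing on $E$. Lifting and normalizing the basis vectors, we get unit vectors $z_1,z_2\in F$ with $\psi_i(z_i)\ge1-\tau$ and $\psi_j(z_i)=0$ for $i\ne j$. Apply Theorem 3 in $F$ to each $(z_i,\psi_i)$, and extend the resulting functionals to $Y$ without changing their norms. ■

The following rigidity property rests on the telescoping argument used to recover a convex function from its subdifferential.

**Lemma 12** *Let $\dim F/E\ge2$. If $w:P(E,F)\to\mathbb R$ satisfies*

$$w(y,y^*)-w(x,x^*)\le1-\langle x,y^*\rangle,\qquad\forall(x,x^*),(y,y^*)\in P(E,F),$$

*then $w$ is constant.*

**Proof.** We first show that the open set

$$O:=\{\phi\in F^*\mid\|\phi|_E\|<\|\phi\|/2\}$$

is connected. Given $\phi\in O$, let $\psi\in F^*$ be a norm preserving extension of $\phi|_E$, and put $\phi_t:=\phi-(1-t)\psi$ for $t\in[0,1]$. Then

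$$\|\phi_t\|\ge\|\phi\|-(1-t)\|\psi\|>(1+t)\|\psi\|\ge2\|\phi_t|_E\|.$$

So $\phi$ is joined within $O$ to a nonzero functional vanishing on $E$. These functionals form a connected subset of $O$, because $\dim F/E\ge2$.

Say that $(x,x^*)\in P(E,F)$ *lies over* $\phi\in O$ if $x^*|_F=\phi/\|\phi\|$. Every pair in $P(E,F)$ lies over $x^*|_F$. By the Hahn–Banach theorem, some pair lies over each norm attaining $\phi\in O$, and such $\phi$ are dense in $O$.

Let $U\subset O$ be an open ball with $\rho:=\inf_{\phi\in U}\|\phi\|>0$, and let $p,p'$ lie over $\phi,\phi'\in U$. Given $N\ge1$, density allows us to choose $\chi_0=\phi,\chi_1,\dots,\chi_N=\phi'$ in $U$ with

$$\|\chi_i-\chi_{i-1}-(\phi'-\phi)/N\|\le N^{-2},$$

and pairs $p_i=(x_i,x_i^*)$ over $\chi_i$, with $p_0=p$ and $p_N=p'$. We have $\langle x_i-x_{i-1},\chi_i\rangle\ge0\ge\langle x_i-x_{i-1},\chi_{i-1}\rangle$. Therefore

$$w(p_i)-w(p_{i-1})\le\frac{\langle x_i-x_{i-1},\chi_i\rangle}{\|\chi_i\|}\le\frac1\rho\langle x_i-x_{i-1},\chi_i-\chi_{i-1}\rangle.$$

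Summing over $i$,

$$\rho\big(w(p')-w(p)\big)\le\frac{\langle x_N-x_0,\phi'-\phi\rangle}{N}+\frac2N\le\frac{2\|\phi'-\phi\|+2}{N}.$$

Letting $N\to\infty$ and then exchanging $p$ and $p'$, we get $w(p)=w(p')$.

Thus $w$ takes exactly one value over each such ball. By density, intersecting balls give the same value. These balls cover the connected set $O$, so $w$ is constant. ■

### 4.1 Links

Fix a regular uncountable cardinal $\kappa$, and call a subset of $\kappa$ *large* if it has cardinality $\kappa$. A *chain* is an increasing family $(E_\alpha)_{\alpha<\kappa}$ of closed subspaces of $Y$ with $\dim E_{\alpha+1}/E_\alpha\ge2$. For a chain we write $P_\alpha:=P(E_\alpha,E_{\alpha+1})$.

Lemma 12 controls a potential within one level $P_\alpha$. The following configurations will compare its values at different levels.

**Definition 13** *Let $\varepsilon,t>0$. An $(\varepsilon,t)$-link on a large set $S$ consists of a number $c\in[-1,2]$, pairs $(v_\beta,v_\beta^*)\in P_\beta$ for $\beta\in S$, and sets $G_\gamma\subset Y\times Y^*$ for $\gamma\in S$. For all $\beta,\gamma\in S$ and $(x,x^*)\in G_\gamma$ we require:*

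*(L1) $\|x\|\le3$, $\|x^*\|\le1$, $\|x^*|_{E_\gamma}\|\le1/2$, and $\langle u,x^*\rangle\ge1-t$ for some $(u,u^*)\in P_\gamma$.*

*(L2) For every $(y,y^*)\in G_\beta$, the number $\langle x,x^*\rangle-\langle x,y^*\rangle$ is nonnegative, and it is at least $\varepsilon$ if $\gamma<\beta$.*

*(L3) The number $c-\langle x,v_\beta^*\rangle$ is nonnegative, and it is at least $\varepsilon$ if $\gamma\le\beta$.*

*We also require:*

*(L4) Every large $S'\subset S$ contains $\beta,\gamma$ such that $c-\langle x,v_\beta^*\rangle\le t$ for some $(x,x^*)\in G_\gamma$.*

It is essential in the next lemma that $\varepsilon$ does not depend on $t$.

**Lemma 14** *For every chain there is $\varepsilon\in(0,1/2]$ such that, for each $t>0$, some large set carries an $(\varepsilon,t)$-link.*

**Proof.** A *test family* consists of a large set $S$ and of two pairs $(u_\alpha,u_\alpha^*),(v_\alpha,v_\alpha^*)\in P_\alpha$ for each $\alpha\in S$. For such a family and large $T\subset S$, put

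$$m(T):=\sup_{\beta,\gamma\in T}\langle u_\gamma,v_\beta^*\rangle,$$

and define

$$m_1:=\inf_{T\subset S\text{ large}}m(T),\qquad m_0:=\sup_{\beta,\gamma\in S,\ \gamma\le\beta}\langle u_\gamma,v_\beta^*\rangle.$$

*Case 1: some test family has $m_1>m_0$.* Let $\varepsilon:=\min\{1/2,m_1-m_0\}$. Given $t>0$, choose a large $T\subset S$ with $c:=m(T)<m_1+t$. On $T$, take the pairs $(v_\beta,v_\beta^*)$ and the sets $G_\gamma:=\{(u_\gamma,u_\gamma^*)\}$.

Conditions (L1) and (L2) follow from the definition of $P_\alpha$, since $u_\gamma\in E_\beta$ for $\gamma<\beta$. Condition (L3) follows from $c=m(T)\ge m_1\ge m_0+\varepsilon$. For (L4), note that $m(S')\ge m_1>c-t$ for every large $S'\subset T$.

*Case 2: every test family has $m_1\le m_0$.* Let $\varepsilon:=1/2$. Given $t>0$, choose $\eta>0$ such that $\theta:=\sqrt{2\eta}$ satisfies

$$\eta+\theta\le\min\{t/2,1/8\}.$$

For each $\alpha<\kappa$, take $(u_\alpha,u_\alpha^*),(v_\alpha,v_\alpha^*)\in P_\alpha$ from Lemma 11, applied with $\eta/2$. Exchanging the two pairs, and changing the sign of the second, gives four test families. The restriction of any of them to a large set has $m_0\le\eta/2$, hence $m_1<\eta$. Passing to a large subset four times, we obtain a large $S$ with

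$$|\langle u_\gamma,v_\beta^*\rangle|\le\eta,\qquad|\langle v_\gamma,u_\beta^*\rangle|\le\eta,\qquad\forall\beta,\gamma\in S. \tag{5}$$

The function $k(x):=\sup_{\beta\in S}\langle x,u_\beta^*\rangle$ is sublinear, continuous and majorized by the norm. Thus $(x,x^*)\in\partial k$ means that $x^*\le k$ and $\langle x,x^*\rangle=k(x)$. For $\alpha<\gamma$ in $S$, we have $k^*(u_\gamma^*)=0$ and, by (5),

$$k(u_\gamma+v_\alpha)\le1+\eta,\qquad\langle u_\gamma+v_\alpha,u_\gamma^*\rangle\ge1-\eta.$$

Theorem 2 gives $(x_{\alpha\gamma},x_{\alpha\gamma}^*)\in\partial k$ with

$$\|x_{\alpha\gamma}-u_\gamma-v_\alpha\|\le\theta,\qquad\|x_{\alpha\gamma}^*-u_\gamma^*\|\le\theta. \tag{6}$$

Take the pairs $(v_\beta,v_\beta^*)$, together with

$$c:=1+\eta+\theta,\qquad G_\gamma:=\{(x_{\alpha\gamma},x_{\alpha\gamma}^*)\mid\alpha\in S,\ \alpha<\gamma\}.$$

We check the conditions for $(x,x^*)=(x_{\alpha\gamma},x_{\alpha\gamma}^*)$. From (6) and $x^*\le k$,

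$$\|x\|\le2+\theta,\qquad\|x^*\|\le1,\qquad\|x^*|_{E_\gamma}\|\le\eta+\theta,\qquad\langle u_\gamma,x^*\rangle\ge1-\theta. \tag{7}$$

This gives (L1).

Let $(y,y^*)\in G_\beta$. Then $\langle x,y^*\rangle\le k(x)=\langle x,x^*\rangle$. If $\gamma<\beta$, then $u_\gamma+v_\alpha\in E_\beta$, so (6), together with (7) applied to $y^*$, yields

$$\langle x,y^*\rangle\le2(\eta+\theta)+\theta\le3/8.$$

Since $k(x)\ge\langle x,u_\gamma^*\rangle\ge1-\eta-\theta\ge7/8$, condition (L2) holds.

Finally, (5) and (6) give $|\langle x,v_\beta^*\rangle-\langle v_\alpha,v_\beta^*\rangle|\le\eta+\theta$ for all $\beta\in S$. Hence

$$1-\langle v_\alpha,v_\beta^*\rangle\ \le\ c-\langle x,v_\beta^*\rangle\ \le\ 1-\langle v_\alpha,v_\beta^*\rangle+t.$$

The left-hand side is nonnegative. It is at least $1/2$ when $\gamma\le\beta$, because then $\alpha<\beta$. This proves (L3). For (L4), take any $\alpha<\gamma$ in $S'$ and use the right-hand inequality with $\beta=\alpha$. ■

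**Proposition 15** *If $\operatorname{dens}Y\ge\kappa$, then there are a chain in $Y$ and $\varepsilon\in(0,1/2]$ such that, for every integer $n\ge1$, there is an $(\varepsilon,1/n)$-link on the whole of $\kappa$.*

**Proof.** Start with $E_0=\{0\}$, add two new dimensions at each successor stage, and take the closure of the union at limit stages. Each $E_\alpha$ has a dense subset of cardinality less than $\kappa$, so it has infinite codimension and the construction continues. Lemma 14 gives $\varepsilon$ and, for each $n$, an $(\varepsilon,1/n)$-link on a large set $S_n$.

As $\kappa$ is regular and uncountable, there is a strictly increasing family $(\lambda_\alpha)_{\alpha<\kappa}$ in $\kappa$ such that every interval $[\lambda_\alpha,\lambda_{\alpha+1})$ meets every $S_n$. Pick $s_n(\alpha)\in S_n\cap[\lambda_\alpha,\lambda_{\alpha+1})$. The spaces $E'_\alpha:=E_{\lambda_\alpha}$ form a chain, and

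$$E'_\alpha\subset E_{s_n(\alpha)},\qquad P_{s_n(\alpha)}\subset P(E'_\alpha,E'_{\alpha+1}).$$

In the $n$-th link, keep only the data with indices $s_n(\alpha)$, and reindex them by $\alpha$. The map $s_n$ is strictly increasing and sends large sets to large subsets of $S_n$. So (L1)–(L4) hold for the new chain. ■

## 5 A Lower Bound in the Nonseparable Case

We now assemble all the links into one cyclically monotone set. Finitely many additional coordinates will keep its parts from interfering with each other.

Let $\kappa\le\operatorname{dens}X$ be regular and uncountable. Choose a closed subspace $Y$ of codimension $13$, and identify $X$ with $Y\times\mathbb R^{13}$ and $X^*$ with $Y^*\times\mathbb R^{13}$. Since $\operatorname{dens}Y=\operatorname{dens}X$, Proposition 15 provides a chain in $Y$, a number $\varepsilon\in(0,1/2]$ and a sequence of links. Let $c_n$ be the constant of the $n$-th link.

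The index set $I$ is the disjoint union of three sets $I_+,I_-,I_0$. Each $a\in I$ carries a pair $(x_a,x_a^*)\in Y\times Y^*$, a *level* $\ell(a)<\kappa$ and an integer *label* $n(a)\ge0$. The indices of level $\alpha$ are as follows.

- In $I_-$ there is one index for each pair in $P_\alpha$, with label $0$.
- In $I_+$ there is one index for each pair in $P_\alpha$, with label $0$. For each $n\ge1$ there is one further index, with label $n$, carrying the pair $(v_\alpha,v_\alpha^*)$ of the $n$-th link.
- In $I_0$ there is, for each $n\ge1$, one index with label $n$ for each pair in the set $G_\alpha$ of the $n$-th link.

Put $\Delta(a,b):=10\,(n(a)-n(b))^2$ and define $T(a,b)$ by the table

$$\begin{array}{c|ccc}
 & b\in I_+ & b\in I_- & b\in I_0\\ \hline
a\in I_+ & 1 & 1 & 10\\
a\in I_- & 10 & 1 & 1\\
a\in I_0 & c_{n(a)}+\Delta(a,b) & 10 & \langle x_a,x_a^*\rangle+\Delta(a,b)
\end{array}$$

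Each of the seven constant blocks, extended by zero, is the product of a function of $a$ and a function of $b$. Expanding the square shows that each of the other two blocks is a sum of three such products. Hence there are $p_a,q_a\in\mathbb R^{13}$ with $T(a,b)=\langle p_a,q_b\rangle$ for all $a,b\in I$. Define

$$\xi_a:=(x_a,p_a)\in X,\qquad\xi_a^*:=(x_a^*,-q_a)\in X^*,\qquad B:=\{(\xi_a,\xi_a^*)\mid a\in I\}.$$

The function in (2) is then

$$D(a,b)=T(a,b)-\langle x_a,x_b^*\rangle.$$

In particular $D(a,a)=0$, so Lemma 4 applies.

**Lemma 16** *For $\alpha<\kappa$, let*

$$U_\alpha:=\{b\in I\mid\ell(b)>\alpha\}\cup\{b\in I_+\mid\ell(b)=\alpha\}.$$

*The function $w_\alpha$ equal to $\varepsilon$ on $U_\alpha$ and to $0$ elsewhere is a potential.*

**Proof.** Write $a\prec b$ if either $\ell(a)<\ell(b)$, or $\ell(a)=\ell(b)$ with $a\notin I_+$ and $b\in I_+$. If $a\notin U_\alpha$ and $b\in U_\alpha$, then $a\prec b$. So it suffices to prove that $D\ge0$, and that $D(a,b)\ge\varepsilon$ whenever $a\prec b$.

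We always have $|\langle x_a,x_b^*\rangle|\le3$ and $c_n\ge-1$. Thus $D(a,b)\ge4$ in the three blocks equal to $10$, and also in the two nonconstant blocks when $n(a)\ne n(b)$.

In the four blocks equal to $1$, $x_a$ is a unit vector of $E_{\ell(a)+1}$ and $\|x_b^*\|\le1$, so $D(a,b)\ge0$. In these blocks $a\prec b$ means $\ell(a)<\ell(b)$. Then $x_a\in E_{\ell(b)}$, and $D(a,b)\ge1/2\ge\varepsilon$.

There remain the two nonconstant blocks with $n(a)=n(b)\ge1$. The required inequalities are (L2) if $b\in I_0$, and (L3) if $b\in I_+$. ■

For each $\alpha<\kappa$, fix a pair in $P_\alpha$. Let $a_\alpha\in I_+$ and $b_\alpha\in I_-$ be the indices of level $\alpha$ and label $0$ which carry it. Then

$$D(a_\alpha,b_\alpha)=0. \tag{8}$$

The potential $w_\alpha$ distinguishes $a_\alpha$ from $b_\alpha$. No potential does so at $\kappa$ many levels.

**Lemma 17** *For every potential $w$, the set $\{\alpha<\kappa\mid w(a_\alpha)\ne w(b_\alpha)\}$ has cardinality less than $\kappa$.*

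**Proof.** By Lemma 12, $w$ takes a single value $w^-(\alpha)$ on the indices of level $\alpha$ in $I_-$. Likewise it takes a single value $w^+(\alpha)$ on the indices of level $\alpha$ and label $0$ in $I_+$. If two indices of $I_+$ carry the same pair, then $D$ vanishes between them in both directions. So $w=w^+(\alpha)$ on all indices of level $\alpha$ in $I_+$. By (8), $w^-(\alpha)\le w^+(\alpha)$.

Suppose that this inequality is strict on a large set. Since $\kappa$ has uncountable cofinality, there are rationals $r<r'$ and a large set $S'$ with

$$w^-(\alpha)<r<r'<w^+(\alpha),\qquad\forall\alpha\in S'.$$

Choose $n$ with $2/n<r'-r$. By (L4) for the $n$-th link, there are $\beta,\gamma\in S'$, an index $b\in I_0$ of level $\gamma$ and an index $e\in I_+$ of level $\beta$, both with label $n$, such that $D(b,e)\le1/n$. By (L1), there is $a\in I_-$ of level $\gamma$ with $D(a,b)\le1/n$. Using (3) twice,

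$$r'<w^+(\beta)=w(e)\le w(a)+\frac2n=w^-(\gamma)+\frac2n<r+\frac2n.$$

This contradicts the choice of $n$. ■

**Theorem 18** *Let $X$ be a real Banach space and $\kappa\le\operatorname{dens}X$ a regular uncountable cardinal. There is a nonempty $A\subset X\times X^*$ which is an intersection of $\kappa$ subdifferentials but is not an intersection of fewer than $\kappa$ contact sets.*

**Proof.** Let $k_\alpha$ be the function associated with $w_\alpha$ by item 2 of Lemma 4, and put

$$A:=\bigcap_{\alpha<\kappa}\partial k_\alpha,\qquad z_\alpha:=(\xi_{a_\alpha},\xi_{b_\alpha}^*).$$

Then $B\subset A$. By (8) and item 1 of Lemma 4, a contact set containing $B$ contains $z_\alpha$ exactly when its potential $w$ satisfies $w(a_\alpha)=w(b_\alpha)$.

The potential of $\partial k_\alpha=L(k_\alpha\oplus k_\alpha^*)$ is $w_\alpha$, and $w_\alpha(a_\alpha)=\varepsilon\ne0=w_\alpha(b_\alpha)$. Hence no $z_\alpha$ belongs to $A$.

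Consider fewer than $\kappa$ contact sets, each containing $A$. By Lemma 17, each of them omits $z_\alpha$ for fewer than $\kappa$ values of $\alpha$. Since $\kappa$ is regular, some $z_\alpha$ belongs to all of them. Their intersection is therefore not $A$. ■

The set $A$ is cyclically monotone, and it is representable in the sense of [11] by $\sup_{\alpha<\kappa}(k_\alpha\oplus k_\alpha^*)$. By Theorem 18, no supremum of fewer than $\kappa$ functions $f\oplus g\ge\pi$ represents it.

The lower bound matches the upper bound of Proposition 7.

**Corollary 19** *Let $X$ be nonseparable. Then $\operatorname{dens}X$ is the least cardinal $\lambda$ such that every intersection of subdifferentials in $X\times X^*$ is an intersection of at most $\lambda$ subdifferentials.*

**Proof.** By Proposition 7, $\lambda=\operatorname{dens}X$ has this property. If $\lambda<\operatorname{dens}X$, apply Theorem 18 to the successor cardinal of $\max\{\lambda,\aleph_0\}$. ■

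When $\operatorname{dens}X$ is regular, a single operator attains this bound. We do not know whether this is always so when $\operatorname{dens}X$ is singular.

## 6 A Characterization of Separable Spaces

We can now say exactly where the results of [11] recalled in the introduction hold for representations of the form (1).

**Theorem 20** *For a real Banach space $X\ne\{0\}$, the following are equivalent:*

1. *$X$ is separable.*
2. *Every intersection of subdifferentials is an intersection of countably many subdifferentials.*
3. *The Fenchel representable sets are exactly the intersections of subdifferentials.*
4. *Every intersection of Fenchel representable sets is Fenchel representable.*
5. *Every cyclically monotone set has a smallest Fenchel representable extension.*

*In this case, the smallest Fenchel representable extension of a cyclically monotone set is the intersection of the subdifferentials containing it.*

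**Proof.** Proposition 7 gives $1\Rightarrow2$. Proposition 6 and Theorem 8 give $2\Rightarrow3$, and $3\Rightarrow4$ is immediate. A cyclically monotone set lies in a subdifferential, so it has Fenchel representable extensions. Intersecting them proves $4\Rightarrow5$.

Suppose that $X$ is not separable, and let $A$ be given by Theorem 18 with $\kappa=\aleph_1$. A smallest Fenchel representable extension of $A$ would lie in every subdifferential containing $A$, so it would equal $A$. But $A$ is not a contact set. This proves $5\Rightarrow1$.

The last assertion follows from Corollary 10. ■

## References

[1] Armeniakos, S. and Daniilidis, A.: Characterizing maximal monotone operators with unique representation. arXiv:2510.09368, 2025.

[2] Bartz, S. and Reich, S.: Some aspects of the representation of c-monotone operators by C-convex functions. J. Convex Anal., 22 (2015), 687–710.

[3] Bollobás, B.: An extension to the theorem of Bishop and Phelps. Bull. London Math. Soc., 2 (1970), 181–182.

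[4] Brøndsted, A. and Rockafellar, R. T.: On the subdifferentiability of convex functions. Proc. Amer. Math. Soc., 16 (1965), 605–611.

[5] Bueno, O.; Martínez-Legaz, J.-E. and Svaiter, B. F.: On the monotone polar and representable closures of monotone operators. J. Convex Anal., 21 (2014), 495–505.

[6] Buliga, M.; de Saxcé, G. and Vallée, C.: Non maximal cyclically monotone graphs and construction of a bipotential for the Coulomb's dry friction law. arXiv:0802.1140, 2008.

[7] Debreu, G.: Representation of a preference ordering by a numerical function. Decision Processes, 159–165. Wiley, New York, 1954.

[8] De Pascale, L. and Pegon, P.: The quasi-convex Rockafellar theorem. arXiv:2610.20542, 2026.

[9] Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988), 59–65.

[10] Goldman, A. J. and Tucker, A. W.: Theory of linear programming. Linear Inequalities and Related Systems, 53–97. Ann. of Math. Studies, 38. Princeton University Press, Princeton, N.J., 1956.

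[11] Martínez-Legaz, J.-E. and Svaiter, B. F.: Monotone operators representable by l.s.c. convex functions. Set-Valued Anal., 13 (2005), 21–46. Statement numbers refer to the preprint of August 6, 2004.

[12] Rockafellar, R. T.: On the maximal monotonicity of subdifferential mappings. Pacific J. Math., 33 (1970), 209–216.

[13] Shelah, S.: Uncountable constructions for B.A., e.c. groups and Banach spaces. Israel J. Math., 51 (1985), 273–297.

[14] Todorcevic, S.: Biorthogonal systems and quotient spaces via Baire category methods. Math. Ann., 335 (2006), 687–715.

[15] Voisei, M. D. and Zălinescu, C.: Linear monotone subspaces of locally convex spaces. arXiv:0809.5287, 2008.
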